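\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{\mathrm{ff}}
\newcommand{\PM}{\mathrm{pm}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pd}{\mathcal{P}_{\mathrm{diag}}}
\newcommand{\Pt}{\mathcal{P}_{\mathrm{tri}}}
\newcommand{\Pc}{\mathcal{P}_{\mathrm{con}}}
\newcommand{\ABJS}{\mathcal{A}_{\mathrm{BJS}}}
\newcommand{\ABJ}{\mathcal{A}_{\mathrm{BJ}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Eigenvalue outliers and GMRES convergence for decoupled Stokes--Darcy
preconditioners with MAC scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Two-sided bounds in terms of the permeability}
\titlerunning{Outliers and GMRES convergence for Stokes--Darcy preconditioners}
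\institute{}
\maketitle

\begin{abstract}
Stokes--Darcy systems are often solved by GMRES with preconditioners that ignore
the coupling across the interface. Strohbeck and Rybak described eigenvalue
clusters for block diagonal, block triangular and constraint preconditioners of
this kind as the grid width $h$ of a MAC scheme tends to zero. In this work, we
count the eigenvalues outside the clusters and bound the cost of GMRES from both
sides. We consider two rectangles with an interface of unit length, uniform grids
and a permeability $k\le1$ of fixed anisotropy. For the exact preconditioners and
every Beavers--Joseph slip coefficient, the number of eigenvalues farther than $r$
from the clusters is bounded independently of $h$. For the
Beavers--Joseph--Saffman condition, small $r$ and sufficiently fine grids, its
precise order is $k^{-1/2}r^{-1}$ in the block diagonal case and $k^{-1/2}r^{-3/2}$
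in the block triangular case. For this condition, and for the Beavers--Joseph
condition with slip coefficient below a fixed threshold, GMRES in the dual energy
norm reaches a tolerance $\varepsilon\le1/2$ in $O(k^{-1/4}L^{1/2}+L)$ steps, where
$L=\log(k^{-1/2}/\varepsilon)$. This holds for all three preconditioners and their
spectrally equivalent inexact variants. For the exact ones, the worst-case number
of steps has precise order $k^{-1/4}\sqrt{\log(1/\varepsilon)}$ if $h\le\sqrt k$ and
$\exp(-k^{-1/2})\le\varepsilon\le\min\{k,1/2\}$.
\end{abstract}

\section{Introduction}

Slow flow along a permeable bed is commonly modelled by the Stokes equations above
the bed and Darcy's law inside it. The tangential velocity on the interface obeys
the Beavers--Joseph condition~\cite{BJ} or its simplification by
Saffman~\cite{Saffman}. Good solvers exist for each subproblem, so it is
attractive to precondition the coupled system by a matrix without coupling terms.

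Such decoupled preconditioners were introduced for finite elements
in~\cite{CMX,CLS}. Spectral and field-of-values estimates that are independent of
the grid width can be found in~\cite{CLS,BB} and, for systems with a small
skew-symmetric part, in~\cite{CG}. In computations, the number of iterations grows
as the permeability $k$ decreases~\cite{BKKM,SR}. This has motivated other
preconditioners, which contain fractional interface operators~\cite{HKM,BKKM} or
retain the coupling~\cite{GH,Greif,CL}. We are not aware of a proof of the rate of
growth for the decoupled ones.

Our starting point is the work of Strohbeck and Rybak~\cite{SR} on a second order
MAC scheme. Their Theorems~1 and~3 state that, for $h\to0$, the eigenvalues cluster
around $1$ and $(1\pm\sqrt3\,\ii)/2$ for the block diagonal preconditioner, and
around $1$ for the block triangular one. In the Beavers--Joseph case they assume
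$\alpha k_{yy}/\sqrt{k_{xx}}\ll1$. Their Theorem~5 concerns a constraint
preconditioner. These results give neither the number of outliers nor a
convergence estimate. A rank argument limits the number of outliers to $O(1/h)$,
as in~\cite{GH} for a related preconditioner, but this bound grows under
refinement.

In this paper, we work on rectangles with uniform grids and $k\le1$, and we obtain
the following improvements.
\begin{itemize}
\item For the three exact preconditioners, the number of outliers is bounded
independently of $h$, with no smallness assumption (Theorem~\ref{th:upper}). For
the Beavers--Joseph--Saffman condition and the block diagonal and block triangular
preconditioners, the bound is attained up to a constant for small radii and fine
grids (Theorem~\ref{th:lower}).
\item Under a coercivity assumption, which always holds for the
Beavers--Joseph--Saffman condition, the relative GMRES residual in the dual energy
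norm is $O(k^{-3}\exp(-c\sqrt k\,n^2))$ after $n\le k^{-1/2}$ steps. This covers
exact and spectrally equivalent inexact preconditioners
(Theorem~\ref{th:gmres}). For the exact block diagonal and block triangular
preconditioners, we also prove superlinear convergence for any slip coefficient
for which the system is non-singular (Theorem~\ref{th:super}).
\item For the exact preconditioners and $h\le\sqrt k$, there is a worst-case lower
bound of the same form for $n\le ck^{-1/2}$ (Theorem~\ref{th:glower}). Hence the
exponent in the resulting iteration count $k^{-1/4}$ is optimal
(Corollary~\ref{co:count}).
\end{itemize}

Several ideas used below are classical. Compact perturbations lead to
grid-independent superlinear convergence~\cite{Moret,AK}; see~\cite{Blechta} for
extensions and~\cite{Claeys} for a polynomially compact interface operator.
Outliers can be removed by separate factors of the residual
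polynomial~\cite{AL,CIKM}, and their effect on conjugate gradients is described
asymptotically in~\cite{BK}. Resolvents of low-rank perturbations can be controlled
through determinants~\cite{Nevanlinna}. The difficulty here is that the
preconditioned matrices are non-normal, with a skew-symmetric part of size
$k^{-1/2}$. For the lower bounds, the Dirichlet side walls also prevent separation
of variables.

Section~\ref{sec:model} contains the model and its discretisation, and
section~\ref{sec:prec} the preconditioners. We study the spectra in
section~\ref{sec:spec} and the GMRES method in section~\ref{sec:conv}. Published
iteration counts are discussed in section~\ref{sec:num}, and open questions in
section~\ref{sec:concl}.

\section{Model formulation}\label{sec:model}

The free flow occupies $\Omega_\FF=(0,1)\times(0,L_\FF)$ and the porous medium
occupies $\Omega_\PM=(0,1)\times(-L_\PM,0)$. Their interface is
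$\Sigma=(0,1)\times\{0\}$, and the coordinates are $(x_1,x_2)$.

\subsection{Mathematical model}

Let $\mu>0$ be the viscosity, $\mathsf K=\diag(k_{xx},k_{yy})$ the permeability
and $\mathsf T=\mu(\nabla\mathbf v_\FF+\nabla\mathbf v_\FF^\top)-p_\FF\mathsf I$
the stress. The flow equations are
\begin{align*}
\nabla\cdot\mathbf v_\FF&=0,& -\nabla\cdot\mathsf T&=\mathbf f_\FF
&&\text{in }\Omega_\FF,\\
\nabla\cdot\mathbf v_\PM&=f_\PM,& \mathbf v_\PM&=-\mu^{-1}\mathsf K\nabla p_\PM
&&\text{in }\Omega_\PM,
\end{align*}
with $\mathbf v_\FF$ and $p_\PM$ prescribed on the external boundary. With
$\mathbf n=(0,1)$, $\mathbf t=(1,0)$ and the slip coefficient $\alpha>0$, we impose
on $\Sigma$
\[
(\mathbf v_\FF-\mathbf v_\PM)\cdot\mathbf n=0,\qquad
-\mathbf n\cdot\mathsf T\mathbf n=p_\PM,\qquad
(\mathbf v_\FF-\mathbf v_\PM)\cdot\mathbf t
=\frac{\sqrt{k_{xx}}}{\alpha\mu}\,\mathbf t\cdot\mathsf T\mathbf n .
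\]
The last equation is the Beavers--Joseph condition. Omitting
$\mathbf v_\PM\cdot\mathbf t$ gives the Beavers--Joseph--Saffman condition.

\subsection{Discretisation}

We use the scheme of~\cite{SR} on a uniform grid with widths $h_x=h=1/N$ and
$h_y$, and at least four cells per direction in each subdomain. The pressures
$y$ in $\Omega_\FF$ and $z$ in $\Omega_\PM$ are located at cell centres. The
components of the free-flow velocity $x=(u,v)$ are located on vertical and
horizontal faces, respectively. On $\Sigma$, the unknowns are $u$ at the grid
vertices and $v,z$ at the face midpoints. Dirichlet values are eliminated, so grid
functions vanish on the external boundary.

Let $\delta_1,\delta_2$ be the difference quotients between neighbouring nodes.
They extend over half a cell if one node is on the boundary of a subdomain and the
other is half a cell away. The inner product $(\cdot,\cdot)_0$ weights each point
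with the area of its control volume inside the subdomain, and
$(\cdot,\cdot)_\Sigma$ weights each interface point with $h$. The system matrix is
\[
\cA=\begin{pmatrix}A&B^\top&C_2^\top\\ B&0&0\\ C&0&-D\end{pmatrix},\qquad C_2=C+E,
\]
where $A$ and $D$ are symmetric and
\begin{align*}
x^\top Ax&=\mu\big(2\|\delta_1u\|_0^2+2\|\delta_2v\|_0^2
+\|\delta_2u+\delta_1v\|_0^2+\alpha k_{xx}^{-1/2}\|u\|_\Sigma^2\big),\\
z^\top Dz&=\mu^{-1}\big(k_{xx}\|\delta_1z\|_0^2+k_{yy}\|\delta_2z\|_0^2\big),\\
y^\top Bx&=-(y,\delta_1u+\delta_2v)_0,\quad
z^\top Cx=-(z,v)_\Sigma,\quad z^\top Ex=\beta(\delta_1z,u)_\Sigma .
\end{align*}
These forms reproduce the flux balances of~\cite[Sect.~2.2]{SR}.\footnote{The sign
of the Darcy terms in the interface mass balance is fixed by $D\succ0$. In the
printed stencil for the normal forces in~\cite{SR}, $h_x/h_y$ and $h_y/h_x$ appear
interchanged in the diagonal coefficient, which is immaterial for $h_x=h_y$.}
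The matrix $\ABJS$ corresponds to $\beta=0$. For $\ABJ$, the stencil in~\cite{SR}
has $\beta=\alpha k_{yy}/\sqrt{k_{xx}}$, while Darcy's law gives
$\alpha\sqrt{k_{xx}}$. We allow any $\beta\ge0$ and set
\[
k=\min\{k_{xx},k_{yy}\}\le1,\qquad \rho=k^{-1/2},\qquad \gamma=\beta/\sqrt k .
\]
Thus $\gamma=0$ for $\ABJS$, and $\gamma=\alpha$ for $\ABJ$ in an isotropic medium.

The letters $c$ and $\kappa$ denote small and large positive constants, which may
change between occurrences. We write $a\lesssim b$ for $a\le\kappa b$, also for
quadratic forms, and $\asymp$ for a two-sided estimate. Constants may depend on
$L_\FF$, $L_\PM$, $h_y/h_x$, $k_{xx}/k_{yy}$ and the equivalence constants
in~\eqref{eq:equiv} below. In section~\ref{sec:conv} they may also depend on an
upper bound for $\gamma$. They do not otherwise depend on $h,\mu,k,\alpha$.

We use the inf-sup stability of the MAC scheme~\cite{SS,GHL} in the following form.
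\begin{quote}
(IS) On a uniform rectangular grid, each cell function $d$ with mean zero is the
discrete divergence of a velocity $\varphi$ that vanishes on the whole boundary and
satisfies $\|\delta_1\varphi\|_0+\|\delta_2\varphi\|_0\lesssim\|d\|_0$. The constant
is bounded in terms of the aspect ratios of the rectangle and of the cells.
\end{quote}

\section{Preconditioners}\label{sec:prec}

For symmetric positive definite $\hat A,\hat S,\hat D$, we consider
$\Pd=\diag(\hat A,-\hat S,-\hat D)$ and
\[
\Pt=\begin{pmatrix}\hat A&B^\top&0\\0&-\hat S&0\\0&0&-\hat D\end{pmatrix},\qquad
\Pc=\begin{pmatrix}\hat A&B^\top&0\\B&0&0\\0&0&-\hat D\end{pmatrix}.
\]

\subsection{Exact preconditioners}

The exact preconditioners of~\cite{SR} have $\hat S=S_B:=BA^{-1}B^\top$ and
$\hat D=D$. For $\Pd$ and $\Pt$ one takes $\hat A=A$. For $\Pc$ one takes
$\hat A=G$, where $G$ is $A$ without the blocks that couple $u$ and $v$.

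\subsection{Inexact preconditioners}

Let $S_0=\mu^{-1}h_xh_yI$. We admit all blocks with
\begin{equation}\label{eq:equiv}
\hat A\asymp A,\qquad \hat S\asymp S_0,\qquad \hat D\asymp D .
\end{equation}
By Lemma~\ref{le:basic} below, this includes the exact preconditioners. It also
includes the inexact ones of~\cite{SR}, provided that their multigrid cycles are
symmetric and spectrally equivalent to the blocks they replace.

The energy norm is induced by $H=\diag(A,S_0,D)$. Each $\cP$ maps the $H$-norm to
the $H^{-1}$-norm, and both $\cP$ and $\cP^{-1}$ are uniformly bounded in these
norms. We work with $T=\cP^{-1}\cA$, which is similar to $\cA\cP^{-1}$.

In the \emph{normalised variables} $\hat A^{1/2}x$, $\hat S^{1/2}y$,
$\hat D^{1/2}z$, we mark the blocks by a tilde, e.g.\
$\tilde C=\hat D^{-1/2}C\hat A^{-1/2}$. For $\Pd$ and $\Pt$ we then have
\begin{equation}\label{eq:T}
T=\begin{pmatrix}\tilde A_*&\tilde B^\top&\tilde C_2^\top\\
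-\tilde B&0&0\\-\tilde C&0&\tilde D\end{pmatrix},\qquad
\tilde A_*=\begin{cases}\tilde A&\text{for }\Pd,\\
\tilde A+\tilde B^\top\tilde B&\text{for }\Pt.\end{cases}
\end{equation}
For $\Pc$, we split $x=x_\perp+x_\parallel$ with $x_\parallel=P_0x$, where $P_0$ is
the orthogonal projector onto $\ker\tilde B$, as in~\cite{KGW}. The image
$(x';y';z')=T(x;y;z)$ is given by $x'_\perp=x_\perp$,
$x'_\parallel=P_0(\tilde Ax+\tilde C_2^\top z)$, $z'=\tilde Dz-\tilde Cx$ and
$y'=y+(\tilde B\tilde B^\top)^{-1}\tilde B(\tilde Ax-x+\tilde C_2^\top z)$. In the
ordering $x_\perp,(x_\parallel,z),y$, the matrix $T$ is therefore block lower
triangular with diagonal blocks
\begin{equation}\label{eq:Tr}
I,\qquad T_{\rm r}=\begin{pmatrix}P_0\tilde AP_0&P_0\tilde C_2^\top\\
-\tilde CP_0&\tilde D\end{pmatrix},\qquad I .
\end{equation}

\section{Spectral analysis}\label{sec:spec}

In this section, all preconditioners are exact. Eigenvalues are counted with
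algebraic multiplicity, and $\sigma_1\ge\sigma_2\ge\dots$ denote singular values.
We use the following facts from~\cite[Chap.~3]{HJ}:
\begin{gather*}
\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad
\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y),\\
\prod_{j\le J}|\lambda_j(X)|\le\prod_{j\le J}\sigma_j(X),\qquad
\sum_{j\le J}|w_j^*Xw_j|\le\sum_{j\le J}\sigma_j(X).
\end{gather*}
The third one is Weyl's inequality, and in the fourth one the $w_j$ are
orthonormal.

Let $A^\circ,G^\circ,D^\circ$ be obtained by omitting the terms $(\delta_1v)^2$ and
$(\delta_1z)^2$ on the side walls $x_1\in\{0,1\}$, where $\delta_2u=0$. Then
$A-A^\circ=G-G^\circ\succeq0$ and $D-D^\circ\succeq0$. These differences annihilate
every vector whose components $v,z$ vanish in the first and last grid columns.

We expand $u$ in $\sqrt2\sin(j\pi x_1)$ and $v,y,z$ in $1$ and
$\sqrt2\cos(j\pi x_1)$, $1\le j<N$. Both systems are orthonormal on the grid. The
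coefficients of \emph{mode} $j$ are functions of $x_2$, which we call its
\emph{profile}. Put $\omega=\omega(j)=2h^{-1}\sin(j\pi h/2)\asymp j$ and write a
prime for $\delta_2$. The forms of $A^\circ,G^\circ,D^\circ$ are sums over the modes
of
\begin{align*}
\mathfrak a&=\mu\big(2\omega^2\|u\|_0^2+2\|v'\|_0^2+\|u'-\omega v\|_0^2
+\alpha k_{xx}^{-1/2}u(0)^2\big),\\
\mathfrak g&=\mathfrak a+2\mu\omega(u',v)_0,\qquad
\mathfrak d=\mu^{-1}\big(k_{xx}\omega^2\|z\|_0^2+k_{yy}\|z'\|_0^2\big).
\end{align*}
The forms of $B,C,E$ are sums of $-(y,\omega u+v')_0$, $-z(0)v(0)$ and
$-\beta\omega z(0)u(0)$. A vector is \emph{odd} if it contains only odd modes. All
blocks commute with the reflection $x_1\mapsto1-x_1$, so they preserve odd vectors.

We first prove two supplementary lemmas.

\begin{lemma}\label{le:basic}
The following estimates hold.
\begin{enumerate}
\item[(i)] $A\asymp G$, $A^\circ\asymp G^\circ$, and
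$S_0\lesssim S_B\preceq B(A^\circ)^{-1}B^\top\preceq S_0$.
\item[(ii)] $\sigma_j(D^{-1/2}CA^{-1/2})\lesssim\rho/j$ for all $j$, and
$\|D^{-1/2}EA^{-1/2}\|\lesssim\gamma$.
\item[(iii)] The restriction of $D^{-1/2}CA^{-1/2}$ to odd vectors has
$\sigma_j\gtrsim\rho/j$ for $j\le N/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider a mode $j\ge1$. Telescoping the squares of the nodal values and using
$\omega h\le2$, we get
\[
v(0)^2\le2\|v\|_0\|v'\|_0,\qquad
\omega u(0)^2\lesssim\omega^2\|u\|_0^2+\|u'\|_0^2,
\]
and the second inequality also holds for $z$. Hence
$\mu\omega u(0)^2\lesssim\mathfrak g$ and
$\mu\omega v(0)^2\lesssim(\mathfrak a\mathfrak g)^{1/2}$. Summation by parts gives
$(u',v)_0=-u(0)v(0)-(u,v')_0$. It follows that
$\mathfrak g\le\frac32\mathfrak a+\kappa\mathfrak g^{3/4}\mathfrak a^{1/4}$, so
$\mathfrak g\lesssim\mathfrak a$. Clearly $\mathfrak a\le2\mathfrak g$, and
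$\mathfrak a=\mathfrak g$ for $j=0$. This proves both equivalences.

The two upper bounds for the Schur complements follow from $A^\circ\preceq A$ and
$\mu\|\delta_1u+\delta_2v\|_0^2\le x^\top A^\circ x$. The velocity
$(0,\sin(\pi x_1)(1-x_2/L_\FF))$ has energy $O(\mu)$, and the mean of its divergence
is bounded away from zero. Together with (IS), this shows that every cell function
$d$ is the divergence of some $x$ with $\|x\|_A^2\lesssim\mu\|d\|_0^2$. Thus
$S_B\gtrsim S_0$.

(ii) The above estimates, and the Cauchy--Schwarz inequality for $j=0$, yield
\begin{equation}\label{eq:trace}
\mu(1+j)\big(u(0)^2+v(0)^2\big)\lesssim\mathfrak a,\qquad
\mu^{-1}k(1+j)z(0)^2\lesssim\mathfrak d .
\end{equation}
Therefore $D^{-1/2}CA^{-1/2}$ is the product of $\rho\diag(1/(1+j))_{0\le j<N}$ with
a bounded matrix on each side. For $E$, the middle factor is
$\gamma\diag(\omega(j)/(1+j))$.

(iii) Let $\chi(t)=\max\{1-t^2,0\}^2$. For $1\le j\le N/2$, define the profile
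\begin{equation}\label{eq:test}
v=\chi(jx_2/L_\FF),\quad u=-v'/\omega(j),\quad u(0)=0,\quad z=\chi(jx_2/L_\PM).
\end{equation}
It is divergence-free in mode $j$, and $v(0)=z(0)=1$. Since $\chi'$ is Lipschitz and
vanishes at $0$ and $1$, the functions $\omega u,u',\omega v,v',\omega z,z'$ are
$O(j)$ and supported in layers of thickness $O(1/j)$. Hence
$\mathfrak a\lesssim\mu j$ and $\mathfrak d\lesssim kj/\mu$.

Let $J\le N/8$. For $j=1,5,\dots,4J-3$, put this profile into the modes $j$ and
$j+2$ with the weights $1/\cos(j\pi h/2)$ and $-1/\cos((j+2)\pi h/2)$. The resulting
odd vectors have $v=z=0$ in the first and last columns. Different vectors use
different modes, so the forms of $A$, $D$ and $C$ are diagonal on them. After
normalisation, the diagonal entries of $C$ have modulus $\gtrsim\rho/J$.
\qed
\end{proof}

For $\Pd$ and $\Pt$ we have $\tilde A=I$, $\tilde D=I$ and
$\tilde B\tilde B^\top=I$. We set
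\[
Z=\tilde C\tilde C^\top,\qquad
Z_1=\tilde C\tilde B^\top\tilde B\tilde C^\top,\qquad Z_0=Z-Z_1\succeq0 .
\]

\begin{lemma}\label{le:split}
We have $Z_0\gtrsim Z$ on odd vectors, and $Z_1\gtrsim Z$ on a subspace of
codimension at most three.
\end{lemma}

\begin{proof}
Let $x=(u,v)=A^{-1}C^\top D^{-1/2}z$ and $d=\delta_1u+\delta_2v$. Then
$z^\top Zz=\|x\|_A^2$ and $z^\top Z_1z=\|Bx\|_{S_B^{-1}}^2\ge\mu\|d\|_0^2$. Moreover,
$z^\top Z_0z$ is the squared $A$-norm of the $A$-orthogonal projection of $x$ onto
$\ker B$. The vector $x$ is $A$-orthogonal to all velocities whose second component
vanishes on $\Sigma$.

If $z$ is odd, then $d$ has mean zero. By (IS), there is $x'$ vanishing on $\Sigma$
with $Bx'=Bx$ and $\|x'\|_A\lesssim\|x\|_A$. Since $x-x'\in\ker B$ and
$x^\top A(x-x')=\|x\|_A^2$, the first claim follows.

For the second claim, we use a discrete form of Friedrichs' inequality for
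conjugate harmonic functions~\cite{Friedrichs}. Define $\zeta=\delta_1v-\delta_2u$
at the grid vertices. The equation $Ax=C^\top D^{-1/2}z$ reads
\begin{equation}\label{eq:CR}
\delta_2\zeta=2\delta_1d,\qquad \delta_1\zeta=-2\delta_2d
\end{equation}
at the interior $u$-nodes and $v$-nodes, respectively. We impose three linear
conditions on $z$: $\zeta$ has mean zero over the interior vertices, and it vanishes
at both ends of $\Sigma$. At the two upper corners it vanishes anyway.

The interior vertices are the cell centres of a MAC grid on a slightly smaller
rectangle. On that grid, (IS) provides $\varphi$ with divergence $\zeta$. Extend
$\varphi$ by zero. Summation by parts, \eqref{eq:CR} and a second summation by parts
give, with the norm on the left taken over the interior vertices,
\[
\|\zeta\|_{\rm int}^2=2(d,\delta_1\varphi_2-\delta_2\varphi_1)_0
\lesssim\|d\|_0\|\zeta\|_{\rm int}.
\]
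By~\eqref{eq:CR}, the value of $\zeta$ at a boundary vertex other than a corner
differs from that at the adjacent interior vertex by a bounded combination of two
values of $d$. Hence $\|\zeta\|_0\lesssim\|d\|_0$.

Finally, $x$ is $A$-orthogonal to $(u,0)$, which means
\[
2\|\delta_1u\|_0^2+2\|\delta_2u\|_0^2+\alpha k_{xx}^{-1/2}\|u\|_\Sigma^2
=-(\zeta,\delta_2u)_0 .
\]
The left-hand side is thus at most $\|\zeta\|_0^2/2$. With
$\delta_1v=\zeta+\delta_2u$ and $\delta_2v=d-\delta_1u$, we obtain
$\|x\|_A^2\lesssim\mu\|d\|_0^2$.
\qed
\end{proof}

We take the cluster sets from~\cite{SR}: $\Lambda=\{1,(1\pm\sqrt3\,\ii)/2\}$ for
$\Pd$, $\Lambda=\{1\}$ for $\Pt$, and $\Lambda=[\eta_{\min},\eta_{\max}]$ for $\Pc$.
Here $\eta_{\min}\le1\le\eta_{\max}$ are the extreme eigenvalues of $G^{-1}A$, and
they are $\asymp1$ by Lemma~\ref{le:basic}. Let $\cN(r)$ be the number of
eigenvalues of $\cA\cP^{-1}$ whose distance from $\Lambda$ exceeds $r$.

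\begin{theorem}\label{th:upper}
For the exact preconditioners, all $h$, all $\gamma\ge0$ and $0<r\le1/4$, we have
\begin{align*}
\cN(r)&\lesssim X:=k^{-1/2}\big(r^{-1}+\gamma r^{-2}\big)&&\text{for }\Pd,\\
\cN(r)&\lesssim k^{-1/2}\big(r^{-3/2}+\gamma r^{-3}\big)&&\text{for }\Pt,\\
\cN(r)&\lesssim X\log^2X&&\text{for }\Pc.
\end{align*}
\end{theorem}

\begin{proof}
Fix $J\ge1$ and let $\Phi_J=(\rho/J)(\rho/J+\gamma)$. We first consider $\Pd$ and
$\Pt$. Let $T_0=\diag(T_S,I)$ be the matrix~\eqref{eq:T} without $\tilde C$ and
$\tilde C_2$. Rescaling $z$ shows that $T$ is similar to $T_0+K$, where $K$ consists
of the blocks $\theta\tilde C_2^\top$ and $-\theta^{-1}\tilde C$. We choose
$\theta^2=\rho/(\rho+\gamma J)$. Lemma~\ref{le:basic}(ii) gives
\begin{equation}\label{eq:K}
\sigma_j(K)\lesssim(J/j)\,\Phi_J^{1/2}\qquad(j\le J).
\end{equation}

The Stokes block $T_S$ is orthogonally similar to a direct sum of an identity and
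copies of $\left(\begin{smallmatrix}1&1\\-1&0\end{smallmatrix}\right)$ for $\Pd$, or
of $\left(\begin{smallmatrix}2&1\\-1&0\end{smallmatrix}\right)$ for $\Pt$. As
in~\cite{MGW}, it is therefore annihilated by $q(\lambda)/(\lambda-1)$, where
\[
q(\lambda)=(\lambda-1)^2(\lambda^2-\lambda+1)\ \text{ for }\Pd,\qquad
q(\lambda)=(\lambda-1)^3\ \text{ for }\Pt .
\]
Expand $q(T_0+K)$ into products. The term without $K$ is $q(T_0)=0$. The terms with
one factor $K$ add up to the off-diagonal blocks of $K$ multiplied by the divided
difference $(q(\lambda)-q(1))/(\lambda-1)$ evaluated at $T_S$. They vanish as well.
A bounded number of products remains, each with two, three or four factors $K$. Thus
$\sigma_j(q(T_0+K))\lesssim(J/j)^4\Phi_J(1+\Phi_J)$ for $j\le J$. Since
$J^J/J!\le\ee^J$, we get
\begin{equation}\label{eq:prod}
\prod_{j\le J}\sigma_j\big(q(T_0+K)\big)\le\big(\kappa\Phi_J(1+\Phi_J)\big)^J .
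\end{equation}
Order the eigenvalues of $T$ by decreasing $|q(\lambda_j)|$. Weyl's inequality gives
\begin{equation}\label{eq:decay}
|q(\lambda_J)|\lesssim\Phi_J(1+\Phi_J).
\end{equation}
Let $\nu=2$ for $\Pd$ and $\nu=3$ for $\Pt$. At distance greater than $r$ from
$\Lambda$ we have $|q|\gtrsim r^\nu$. If $J=\cN(r)\ge1$, it follows that
$\Phi_J\gtrsim r^\nu$, that is, $J\lesssim\rho(r^{-\nu/2}+\gamma r^{-\nu})$.

For $\Pc$, only $T_{\rm r}$ in~\eqref{eq:Tr} contributes. After the same rescaling,
it is the sum of a symmetric matrix with spectrum in $\Lambda$ and a matrix $K$
satisfying~\eqref{eq:K}. We follow the argument of~\cite{Hansmann}. For $J=\cN(r)$,
take orthonormal Schur vectors $w_1,\dots,w_J$ belonging to the outliers. Then
\[
Jr\le\sum_{j\le J}|w_j^*Kw_j|\lesssim J\,\Phi_J^{1/2}\log(\ee J).
\]
Hence $J\lesssim X\log^2(\ee J)$, which implies the claim.
\qed
\end{proof}

The bounds do not contain $h$, so the clustering is strong for every slip
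coefficient. The next theorem shows that the two different powers of $r$ for
$\gamma=0$ are both correct.

\begin{theorem}\label{th:lower}
Consider $\ABJS$ with the exact preconditioner $\Pd$ $(\nu=2)$ or $\Pt$ $(\nu=3)$.
There is $c>0$ such that
\[
\cN(r)\asymp k^{-1/2}r^{-\nu/2}\qquad\text{for }0<r\le c,\quad
h\le c\sqrt k\,r^{\nu/2}.
\]
\end{theorem}

\begin{proof}
Only the lower bound remains to be shown. Write $\lambda=1+t$ and
$\Delta(t)=\det(\lambda-T)/\det(\lambda-T_0)$. The velocity block of
$(\lambda-T_S)^{-1}$ equals $1/t$ on $\ker\tilde B$. On the orthogonal complement it
equals $f(t)=(1+t)/(1+t+t^2)$ for $\Pd$ and $(1+t)/t^2$ for $\Pt$. A Schur
complement gives
\begin{equation}\label{eq:Delta}
\Delta(t)=\begin{cases}
\det\big(I+t^{-2}Z_0+t^{-1}f(t)Z_1\big)&\text{for }\Pd,\\
\det\big(I+t^{-2}Z+t^{-3}Z_1\big)&\text{for }\Pt.\end{cases}
\end{equation}

\emph{Block triangular case.} The symmetric matrix $Z_1-sZ-s^3I$ is negative
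definite for $s=1$. Let $J=\lfloor c'\rho r^{-3/2}\rfloor$ with a small constant
$c'$. For small $c$ we have $J\ge1$ and $J+3\le N/8$. Intersect the span of the
leading $J+3$ eigenvectors of $Z$ with the subspace from Lemma~\ref{le:split}. On
this intersection, whose dimension is at least $J$, Lemma~\ref{le:basic}(iii) gives
$Z_1-rZ\gtrsim\rho^2J^{-2}I$. So $Z_1-rZ-r^3I$ has at least $J$ positive eigenvalues
if $c'$ is small. Each of them crosses zero as $s$ runs from $r$ to $1$.
By~\eqref{eq:Delta}, $T$ has at least $J$ eigenvalues in $(0,1-r)$.

\emph{Block diagonal case.} We restrict all matrices to odd vectors and denote the
eigenvalues of $T-I$ by $t_j$. The symmetric part of $T$ is $\diag(I,0,I)$, so
$-1\le\re t_j\le0$. If $t_j\ne0$ is small, then~\eqref{eq:Delta} provides a unit
vector $z$ with
\[
t_j^2+z^*Z_0z+t_jf(t_j)\,z^*Z_1z=0 .
\]
By Lemma~\ref{le:split}, $t_j^2=-z^*Z_0z\,(1+O(|t_j|))$. Consequently,
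\begin{equation}\label{eq:parab}
0\le-\re t_j\lesssim|t_j|^2\qquad\text{for all }j .
\end{equation}

Let $0<s\le1/2$ be small, and let $J=\lceil\rho/s\rceil\le N/8$.
Lemmas~\ref{le:basic}(iii) and~\ref{le:split} give a constant $c_*>0$ with
$\log\Delta(s)\ge\log\det(I+s^{-2}Z_0)\ge c_*J$. Put
$t_\pm=(-1\pm\sqrt3\,\ii)/2$ and
\[
\psi(t)=\log|1-t/s|+2\log|1-t_+/s|\,\re t .
\]
This function vanishes on the spectrum $\{0,t_\pm\}$ of $T_0-I$. Since $T$ and $T_0$
have the same trace, $\log\Delta(s)=\sum_j\psi(t_j)$.

For $|t-t_\pm|\le1/4$ we have $|\psi(t)|\lesssim\log(1/s)\min\{1,|q(1+t)|\}$.
By~\eqref{eq:decay}, the eigenvalues in these two discs contribute
$O(\rho\log(1/s))$ to the sum. This is at most $c_*J/4$ for small $s$.

Renumber the remaining $t_j$ by decreasing modulus. They satisfy
$|t_j|^2\lesssim|q(1+t_j)|$, so~\eqref{eq:parab} and~\eqref{eq:decay} yield
\[
\psi(t_j)\le\log\big(1+\kappa|t_j|^2/s^2\big)\le\Psi(j/J),\qquad
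\Psi(a)=\log\big(1+\kappa a^{-2}(1+a^{-2})\big).
\]
The function $\Psi$ is decreasing and integrable on $(0,\infty)$. For a small
constant $\vartheta$, the indices $j\le\vartheta J$ and $j\ge J/\vartheta$ therefore
contribute at most $c_*J/4$. The other indices contribute at least $c_*J/2$. Hence
$|t_j|>c's$ for some $j>\vartheta J$ and a constant $c'>0$. Choosing $s=r/c'$ gives
$\cN(r)\ge\vartheta J$.
\qed
\end{proof}

\begin{remark}
The argument in~\cite{SR} uses that the entries of $C$ are $O(h)$. Relative to $A$
and $D$, however, this block is not small. By Theorem~\ref{th:lower}, the
clustering cannot be read as convergence of all eigenvalues to $\Lambda$. Also, the
bound $|\lambda-2|\le3$ in~\cite[Theorem~4]{SR} cannot hold for all $k$. Indeed,
\eqref{eq:Delta} shows for $\Pt$ that at most $3N$ eigenvalues differ from $1$ and
that $\sum_j(\lambda_j-1)^2=-2\operatorname{tr}Z$, where
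$\operatorname{tr}Z\gtrsim1/k$ for $N\ge8$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

We consider right-preconditioned GMRES in the dual energy norm, as is customary in
field-of-values analysis~\cite{LW}. Its worst-case residual reduction is
\[
\Gamma_n=\max_{r_0\ne0}\ \min_{\deg p\le n,\ p(0)=1}
\frac{\|p(\cA\cP^{-1})r_0\|_{H^{-1}}}{\|r_0\|_{H^{-1}}},
\]
where $r_0$ and $p$ are real. Substituting $r_0=\cP w$ shows that $\Gamma_n$ is
equivalent to the same quantity for $T$ in the $H$-norm. For the Euclidean norm, it
changes by a factor of at most $\operatorname{cond}(H)^{1/2}$.

Some statements need the coercivity assumption
\begin{equation}\label{eq:coerc}
\|D^{-1/2}EA^{-1/2}\|\le1 .
\end{equation}
It is trivial for $\ABJS$. By Lemma~\ref{le:basic}(ii), it holds for $\ABJ$ if
$\gamma\le\gamma_0$, with a constant $\gamma_0>0$ independent of $h,\mu,k$. A
restriction of this type also appears in the analysis of the continuous
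problem~\cite{CGHW}.

\begin{lemma}\label{le:struct}
Let $\cP\in\{\Pd,\Pt,\Pc\}$ satisfy~\eqref{eq:equiv}. There is an inner product whose
norm satisfies $\rho^{-1}\|w\|_H\lesssim|w|\lesssim\rho\|w\|_H$ and such that, in
orthonormal coordinates,
\begin{equation}\label{eq:struct}
T=K+F,\qquad K=-K^\top,\qquad\sigma_j(K)\le b\rho/j,\qquad|F|\le b,
\end{equation}
with a constant $b\ge1$. Under~\eqref{eq:coerc}, we also have
$|T^{-1}|\lesssim\rho^2$ and
\begin{equation}\label{eq:sym}
\tfrac12(T+T^\top)\succeq c_0(I-w_*w_*^\top)
\end{equation}
for a unit vector $w_*$ and a constant $0<c_0\le1$.
\end{lemma}

\begin{proof}
We use normalised variables, $w=(x;y;z)$. For $\Pd$ and $\Pt$, let
$Kw=(\tilde C^\top z;0;-\tilde Cx)$. By (IS), there are an orthogonal projector $Q$
of corank one and a bounded matrix $V=VQ$ with $\tilde BV=Q$ and
$\tilde CV=\tilde EV=0$. As in hypocoercivity estimates~\cite{Villani}, we add a
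cross term and set $|w|^2=\|w\|^2+2\theta x^\top Vy$ with a small constant
$\theta>0$. Since $\tilde CV=0$, the matrix $K$ remains skew-symmetric, and
\eqref{eq:struct} follows from Lemma~\ref{le:basic}.

Under~\eqref{eq:coerc}, we have $w^\top Tw\gtrsim\|x\|^2+\|z\|^2$. The new inner
product of $Tw$ and $w$ is
\[
w^\top Tw+\theta\big(\|Qy\|^2+(Vy)^\top\tilde A_*x-x^\top V\tilde Bx\big)
\gtrsim\|x\|^2+\|Qy\|^2+\|z\|^2
\]
for small $\theta$. The right-hand side is the squared distance of $w$ from a line,
which gives~\eqref{eq:sym}. The first block row of~\eqref{eq:T} yields
$\|y\|\lesssim\|Tw\|+\rho(\|x\|+\|z\|)$. Hence
$\|w\|^2\lesssim\|Tw\|^2+\rho^2\|Tw\|\|w\|$, and so $|T^{-1}|\lesssim\rho^2$.

For $\Pc$, the off-diagonal blocks of the triangular form are $O(\rho)$. We set
\[
|w|^2=(\rho/\theta)^2\|x_\perp\|^2+\|x_\parallel\|^2+\|z\|^2+(\theta/\rho)^2\|y\|^2 .
\]
In this norm they are $O(\theta)$. Let $K$ be the part of $T_{\rm r}$ formed by
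$\tilde C$. Then~\eqref{eq:struct} holds. Under~\eqref{eq:coerc} and for small
$\theta$, the symmetric part of $T$ is $\gtrsim I$.
\qed
\end{proof}

\subsection{Upper bounds}

\begin{theorem}\label{th:gmres}
Assume~\eqref{eq:coerc}, and let $\cP\in\{\Pd,\Pt,\Pc\}$ be exact or inexact
with~\eqref{eq:equiv}. Then, for all $h$ and $n\ge1$,
\[
\Gamma_n\le\kappa k^{-3}\exp\Big(-\frac{c\,n^2}{n+k^{-1/2}}\Big).
\]
Moreover, at most one eigenvalue of $\cA\cP^{-1}$ has real part less than $c$. If it
exists, it is real and $\gtrsim k$.
\end{theorem}

\begin{proof}
We work in the coordinates of Lemma~\ref{le:struct}.

\emph{Step 1: the neighbourhood of the imaginary axis.} By~\eqref{eq:sym},
$\re(w_0^*Tw_0+w^*Tw)\ge c_0$ for any two orthonormal vectors $w_0,w$. Suppose that
an eigenvalue $\lambda_0$ has $\re\lambda_0<c_0/2$, and let $w_0$ be a unit left
eigenvector. The restriction of $T$ to the invariant subspace $w_0^\perp$ then has
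its field of values in $\re\lambda>c_0/2$. So $\lambda_0$ is the only such
eigenvalue, it is simple and real, and $\lambda_0\gtrsim\rho^{-2}$ by
Lemma~\ref{le:struct}. The factor $I-T/\lambda_0$ has norm $O(\rho^3)$ and maps into
$w_0^\perp$. We include it in the residual polynomial and replace $T$ by its
restriction, which again satisfies~\eqref{eq:struct}.

Suppose instead that there is no such eigenvalue. Let $T'=T+c_0w_*w_*^\top$ and
\[
f(\lambda)=\frac{\det(T-\lambda)}{\det(T'-\lambda)}
=1-c_0w_*^\top(T'-\lambda)^{-1}w_* .
\]
Since $|(T'-\lambda)^{-1}|\le(c_0-\re\lambda)^{-1}$, we have $0<|f|\le3$ for
$\re\lambda<c_0/2$, and $|f|\ge1/2$ for $\re\lambda=-c_0$. Harnack's inequality for
$\log(3/|f|)$ gives $|f|\gtrsim1$ for $\re\lambda=c_0/4$. The Sherman--Morrison
formula then bounds the resolvent of $T$ on this line.

In both cases, we may now assume that the spectrum lies in
$c_0/2\le\re\lambda\le b$ and that $|(\lambda-T)^{-1}|\lesssim1$ on the lines
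$\re\lambda=c_0/4$ and $\re\lambda=2b$.

\emph{Step 2: the large eigenvalues.} Let $R\ge6b$ and $J=\lceil4b\rho/R\rceil$. Let
$\lambda_1,\dots,\lambda_{J'}$ be the eigenvalues with modulus greater than $R$.
They form conjugate pairs. If $J'\ge1$, Weyl's inequality gives
$R\le\ee b(1+\rho/J')$, so $J'\le2J$. Put
$p_1(\lambda)=\prod_{j\le J'}(1-\lambda/\lambda_j)$.

Truncating the singular value decomposition, we write $K=K_1+K_2$ with
$\operatorname{rank}K_1\le J$ and $|K_2|\le R/4$. For $|\lambda|\ge R$, the matrix
$Y=(\lambda-F-K_2)^{-1}$ satisfies $|Y|\le2/R$ and $\sigma_j(K_1Y)\le J/j$. We have
$(\lambda-T)^{-1}=Y(I-K_1Y)^{-1}$. Let $\Delta_1=\det(I-K_1Y)$. Both $|\Delta_1|$ and
$|\Delta_1(I-K_1Y)^{-1}|$ are products of singular values of $I-K_1Y$, so they are
at most $\prod_{j\le J}(1+J/j)\le4^J$.

As a function of $\zeta=R/\lambda$, $\Delta_1$ is analytic in the closed unit disc
and equals $1$ at the origin. Its zeros in the open disc are $\zeta_j=R/\lambda_j$.
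Hence
\[
\Delta_1=g(\zeta)\prod_{j\le J'}\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta},
\]
where $g$ has no zeros in the open disc, $|g|\le4^J$ and $|g(0)|\ge1$. Harnack's
inequality gives $|g|\ge4^{-2J}$ for $|\zeta|\le1/2$. For $1/3\le|\zeta|\le1/2$, the
modulus of $1-\lambda/\lambda_j$ is at most four times that of the $j$th factor in
this product. Altogether,
\begin{equation}\label{eq:ann}
|p_1(\lambda)(\lambda-T)^{-1}|\le4^{5J}\qquad(2R\le|\lambda|\le3R).
\end{equation}

\emph{Step 3: the residual polynomial.} Let $\mathcal R$ be the boundary of the
rectangle $c_0/4\le\re\lambda\le2b$, $|\im\lambda|\le2R$. A conjugate pair
contributes at most $1+(2b|\lambda|+|\lambda|^2)/R^2$ to $|p_1(\lambda)|$, and
$|\lambda|\ge c_0/4$ on $\mathcal R$. Using Step~1 on the vertical sides
and~\eqref{eq:ann} on the horizontal sides, we get
\[
|p_1(\lambda)(\lambda-T)^{-1}|\lesssim\exp\big(\kappa J|\lambda|^2/R^2\big)
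\quad\text{on }\mathcal R,
\]
with constants independent of $R$. Let $p_2(a)=1-a+a^2=(1+a^3)/(1+a)$. For
$|a|\le1/8$ and $\re a\ge0$,
\[
|p_2(a)|^2\le\frac{1+3|a|^3}{1+2\re a+|a|^2}
\le\exp\big(-\tfrac32\re a-\tfrac38|a|^2\big).
\]
Choose $m=\lfloor n/4\rfloor$, $R=R_0(1+\rho/n)$ and
$p(\lambda)=p_1(\lambda)\,p_2(\lambda/(24R))^m$. Then $J\le1+4bn/R_0$. We take the
constant $R_0$ large and assume that $n$ exceeds a large constant, since otherwise
the claim follows from $\Gamma_n\le1$. Then $\deg p\le n-1$, and the quadratic term
in the bound for $p_2^m$ absorbs $\exp(\kappa J|\lambda|^2/R^2)$.

All poles of $p(\lambda)(\lambda-T)^{-1}$ lie inside $\mathcal R$. Cauchy's formula
therefore gives $|p(T)|\lesssim R\exp(-cm/R)$. Here $R\lesssim\rho$ and
$m/R\asymp n^2/(n+\rho)$. Step~1 costs a factor $\rho^3$ and the change of norm a
factor $\rho^2$, which gives $\rho^6=k^{-3}$ in total.
\qed
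\end{proof}

The last statement of the theorem agrees with the numerical observation
in~\cite{SR} that at most one eigenvalue is close to zero.
Without~\eqref{eq:coerc}, the clustering still implies superlinear convergence.

\begin{theorem}\label{th:super}
Let $\cP\in\{\Pd,\Pt\}$ be exact and $\gamma\ge0$. Suppose that $\cA$ is
non-singular, and put $\Xi=2+\|H^{1/2}\cA^{-1}H^{1/2}\|$. Then
\[
\Gamma_{4m}\le\Xi^{\kappa\rho}
\Big(\kappa\,\frac\rho m\Big(\frac\rho m+\gamma\Big)\Big)^m
\qquad\text{for }m\ge\rho=k^{-1/2}.
\]
Under~\eqref{eq:coerc}, $\Xi\lesssim1/k$.
\end{theorem}

\begin{proof}
We apply the volume argument behind~\cite{Moret} twice, in normalised variables. Let
$w$ be a unit vector and $n=m\deg q$. We may assume that $w,Tw,\dots,T^nw$ are
independent, as otherwise GMRES has terminated. The minimal residual is
\[
\frac{\vol(w,\dots,T^nw)}{\vol(Tw,\dots,T^nw)}
\le\prod_{j\le n}\sigma_j(T^{-1})\,
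\frac{\vol(w,\dots,T^nw)}{\vol(w,\dots,T^{n-1}w)} .
\]
The last quotient is the minimum of $\|p(T)w\|$ over monic $p$ of degree $n$. We
restrict this minimum to monic polynomials of degree $m$ in $q(T)$. For any matrix
$X$, the minimum of $\|p(X)w\|$ over monic $p$ of degree $m$ is
\[
\frac{\vol(w,\dots,X^mw)}{\vol(w,\dots,X^{m-1}w)}
\le\|w\|\prod_{j\le m}\sigma_j(X),
\]
or zero if the denominator vanishes. We use this in the rescaled variables
of~\eqref{eq:prod} with $J=m$. The rescaling costs
$\theta^{-1}\le(1+\gamma m)^{1/2}$, and $\Phi_m\lesssim1$. So the minimum is at most
$(\kappa\Phi_m)^m$.

If $\tilde C$ is removed from~\eqref{eq:T} while $\tilde E$ is kept, the matrix
becomes block triangular with a bounded inverse. By Lemma~\ref{le:basic}(ii), the
removed part has arbitrarily small norm up to a matrix of rank $O(\rho)$. Hence
$\sigma_j(T^{-1})\lesssim1$ for $j>\kappa\rho$, while $\sigma_1(T^{-1})\lesssim\Xi$.
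This proves the estimate. The bound for $\Xi$ follows from the proof of
Lemma~\ref{le:struct}, where $|\cdot|\asymp\|\cdot\|_H$ for these two
preconditioners.
\qed
\end{proof}

\subsection{Lower bound}

A large number of outliers does not by itself slow down GMRES, because they might
coincide. We therefore construct an initial residual for which the method behaves as
it would without the side wall terms. In this subsection, $\cP$ is exact and
$h\le\sqrt k$, that is, $N\ge\rho$.

Let $\cA^\circ,\cP^\circ,H^\circ$ be built from $A^\circ,G^\circ,D^\circ$ and
$S^\circ=B(A^\circ)^{-1}B^\top$. They act on each mode separately. By
Lemma~\ref{le:basic}(i), $\cP^\circ$ and its inverse are uniformly bounded between
the $H^\circ$-norm and its dual. Replacing $j$ in $\omega(j)$ by a complex number
$\xi$, we obtain matrices $A(\xi)$, $B(\xi)$, $\cA(\xi)$, $\cP(\xi)$ and
$T(\xi)=\cP(\xi)^{-1}\cA(\xi)$ acting on profiles. Let $\|\cdot\|_{(j)}$ be the
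$H^\circ$-norm of a profile placed in mode $j$.

Let $c_1,c_2\le1/4$ be small constants, and let the integers $j$ and $M\ge1$ satisfy
\begin{equation}\label{eq:range}
4M\le c_1j,\qquad j\le c_2\rho .
\end{equation}
Consider a bounded analytic function $W$ from the disc $|\xi-j|<c_1j$ to the
profiles, with $\|W\|_\infty=\sup_\xi\|W(\xi)\|_{(j)}$. We define the \emph{packet}
\[
[W]=4^{-M}\sum_{|m|\le M}(-1)^m\binom{2M}{M+m}
\frac{\mathcal M_{j+2m}W(j+2m)}{\cos((j+2m)\pi h/2)},
\]
where $\mathcal M_i$ places a profile in mode $i$. The cosines are at least $1/2$.
We write $\langle W\rangle$ for the packet of the Taylor polynomial of $W$ at $j$ of
degree $2M-1$.

The norms $\|\cdot\|_{(j+2m)}$ and $\|\cdot\|_{(j)}$ are equivalent by
Lemma~\ref{le:basic}(i), and $|2m|\le c_1j/2$. Cauchy's estimates thus give
\begin{equation}\label{eq:taylor}
\|[W]-\langle W\rangle\|_{H^\circ}\lesssim4^{-M}\|W\|_\infty .
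\end{equation}
In the first and last grid columns, the components $v,z$ of $\langle W\rangle$ are
differences of order $2M$ of a polynomial of lower degree. They vanish exactly.
Hence $A,G,D$ act on $\langle W\rangle$ in the same way as
$A^\circ,G^\circ,D^\circ$.

\begin{lemma}\label{le:packet}
For sufficiently small $c_1,c_2$, the following holds under~\eqref{eq:range}.
\begin{enumerate}
\item[(i)] $T(\xi)$ is analytic for $|\xi-j|<c_1j$, and
$\|T(\xi)\|_{(j)}\lesssim\rho/j$. The eigenvalue $\lambda(j)$ of $T(j)$ with largest
imaginary part satisfies
\[
|\re\lambda(j)|\lesssim1,\qquad\im\lambda(j)\asymp\rho/j,\qquad
|\lambda(j+1)-\lambda(j)|\lesssim\rho/j^2 .
\]
\item[(ii)] $\|T\langle W\rangle-\langle T(\cdot)W\rangle\|_H
\lesssim\rho\,4^{-M}\|W\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On the disc, $|\omega(\xi)-\omega(j)|\lesssim c_1\omega(j)$. By
Lemma~\ref{le:basic}(i) and~\eqref{eq:trace}, each block changes by $O(c_1)$ in the
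norms of mode $j$. For small $c_1$, the inverses $A(\xi)^{-1}$ and $\cP(\xi)^{-1}$
are therefore analytic and differ by $O(c_1)$ from their values at $j$.

Let $\mathcal C$ be the part of $\cA(j)$ formed by $C$ and $C^\top$, and let
$K_j=\cP(j)^{-1}\mathcal C$. This matrix has rank two and norm $O(\rho/j)$. Since
$\cP$ does not couple the two flow regions, its non-zero eigenvalues are
$\pm\ii s_j$ with
\[
s_j^2=\max\frac{v(0)^2}{\mathfrak a}\cdot\max\frac{z(0)^2}{\mathfrak d}.
\]
For $\Pc$, the first maximum is taken over divergence-free profiles and with
$\mathfrak g$ in place of $\mathfrak a$. In all cases, \eqref{eq:trace}
and~\eqref{eq:test} give $s_j\asymp\rho/j$. Thus $K_j$ is diagonalisable. Its
spectral projectors are fixed polynomials in $K_j/s_j$, so they are bounded.

We have $T(\xi)-K_j=O(1+c_1\rho/j)$ and $T(j)-K_j=O(1)$. For small $c_1,c_2$, the
Bauer--Fike theorem and continuity show that the eigenvalues of $T(\xi)$ lie within
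$s_j/4$ of $\{0,\pm\ii s_j\}$, with exactly one near $\ii s_j$. This eigenvalue is
analytic in $\xi$ and of size $O(\rho/j)$. For $\xi=j$ it is within $O(1)$ of
$\ii s_j$. Cauchy's estimate for its derivative completes the proof of~(i).

(ii) Let $\|W\|_\infty=1$, $V=T(\cdot)W$ and $\epsilon=\rho\,4^{-M}$. We have
$\cP^\circ[V]=\cA^\circ[W]$ and $\cA^\circ\langle W\rangle=\cA\langle W\rangle$.
By~\eqref{eq:taylor}, $\cP^\circ\langle V\rangle-\cA\langle W\rangle=O(\epsilon)$ in
the dual $H^\circ$-norm. This norm dominates the $H^{-1}$-norm.

On $\langle V\rangle$, the matrices $\cP$ and $\cP^\circ$ can differ only in the
Schur complement block. Let $Y$ be the free-flow pressure component of $V$, and let
$X=A(\cdot)^{-1}B(\cdot)^\top Y$. Again by~\eqref{eq:taylor},
\[
A\langle X\rangle=A^\circ\langle X\rangle=B^\top\langle Y\rangle+g,\qquad
\|g\|_{A^{-1}}\le\|g\|_{(A^\circ)^{-1}}\lesssim\epsilon .
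\]
Hence $(S_B-S^\circ)\langle Y\rangle=B\big((A^\circ)^{-1}-A^{-1}\big)g$, which is
$O(\epsilon)$ in the $S_0^{-1}$-norm. So
$\|\cP\langle V\rangle-\cA\langle W\rangle\|_{H^{-1}}\lesssim\epsilon$, and we apply
$\cP^{-1}$.
\qed
\end{proof}

The eigenvalues $\lambda(j)$ lie in a vertical strip, but they leave a gap around
the real axis. The following interpolation estimate allows for such a gap.

\begin{lemma}\label{le:interp}
Let $1\le m_0\le n$ be integers, and let $\zeta_1,\dots,\zeta_n\in\mathbb C$ satisfy
\[
|\re\zeta_m|\le m_0,\qquad\big|\im\zeta_m-\max\{m,(m+m_0)/2\}\big|\le1/8 .
\]
For a real polynomial $p$ of degree at most $n$, put
$P=\max_l\ee^{-l^2/(2n)}|p(\zeta_l)|$. Then $|p(0)|\lesssim n^6\ee^{\kappa m_0}P$,
and $|p(\zeta)|\le(\kappa a)^{2n}P$ for $|\zeta|\le an$ and $a\ge1$.
\end{lemma}

\begin{proof}
We interpolate at the $2n$ points $\zeta_m,\bar\zeta_m$. With $y_m=\im\zeta_m$, the
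Lagrange polynomial of $\zeta_l$ has modulus at most
\begin{equation}\label{eq:lag}
|\zeta-\bar\zeta_l|\prod_{m\ne l}
\frac{|\zeta-\zeta_m||\zeta-\bar\zeta_m|}{|y_m^2-y_l^2|}.
\end{equation}
The ratio $|m^2-l^2|/|y_m^2-y_l^2|$ is at most $5$, since $|y_m-y_l|\ge|m-l|/4$ and
$y_m+y_l\ge m+l-1/4$. For $m>2m_0$ it is at most $(1+1/|m-l|)(1+1/m)$ if $l\ge m_0$,
and at most $1+1/m+2m_0^2/m^2$ if $l<m_0$. The product of these ratios over $m\ne l$
is therefore $O(n^3\ee^{\kappa m_0})$. Furthermore,
\[
\prod_{m\ne l}\frac{m^2}{|m^2-l^2|}=\frac{2(n!)^2}{(n-l)!\,(n+l)!}
\le2\ee^{-l^2/(2n)} .
\]
For $\zeta=0$ we use $|\zeta_m|^2\le m^2(1+1/m)(1+3m_0^2/m^2)$. Then~\eqref{eq:lag}
is $O(n^5\ee^{\kappa m_0}\ee^{-l^2/(2n)})$. For $|\zeta|\le an$ we use
$|\zeta-\zeta_m|,|\zeta-\bar\zeta_m|\le4an$ and $n!\ge(n/\ee)^n$.
Then~\eqref{eq:lag} is at most $(\kappa a)^{2n}\ee^{-l^2/(2n)}$. Summation over the
nodes gives both claims.
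\qed
\end{proof}

\begin{theorem}\label{th:glower}
Let $\cP\in\{\Pd,\Pt,\Pc\}$ be exact, $\gamma\ge0$ and $h\le\sqrt k$. Then
\[
\Gamma_n\ge c\,k^\kappa\exp\big(-\kappa\sqrt k\,n^2\big)
\qquad\text{for }1\le n\le c\,k^{-1/2}.
\]
\end{theorem}

\begin{proof}
The sequence $\Gamma_n$ is non-increasing, and the range of $n$ is empty unless
$\rho\ge1/c$. After decreasing $c$, it suffices to treat $\sqrt\rho\le n\le c\rho$.

\emph{Step 1: parameters.} For a small constant $\vartheta\le1$, set
\[
\tau=\vartheta\rho/n^2,\qquad j_-=\lceil c_3n/\vartheta\rceil,\qquad
j_+=\lfloor c_2\rho\rfloor .
\]
Then $\rho/j_-\asymp n\tau/c_3$. By Lemma~\ref{le:packet}(i), we can fix the
following constants independently of $\vartheta$:
\begin{itemize}
\item $b_1\ge4b$, which bounds $|\re\lambda(j)|$ and $2\im\lambda(j_+)$;
\item $c_3>0$ such that $\im\lambda(j_-)\ge n\tau$;
\item $a\ge2$ such that $R:=an\tau\ge2\|T(\xi)\|_{(j)}$ on all discs with
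$j_-\le j\le j_+$.
\end{itemize}
Let $m_0=\lceil b_1/\tau\rceil$ and $M=\lceil\kappa_1n\rceil$. The constant
$\kappa_1$ is chosen in Step~3 and does not depend on $\vartheta$. Next we take
$\vartheta$ so small that $4M\le c_1j_-$ and $|\lambda(j+1)-\lambda(j)|\le\tau/8$ for
$j_-\le j\le j_+$. The latter is possible because
$\rho/j_-^2\le\vartheta\tau/c_3^2$. Finally, we take $c$ so small that $j_-\le j_+$
and $m_0\le n$. In particular, $R\ge4b$.

As $j$ runs from $j_+$ to $j_-$, $\im\lambda(j)$ crosses the interval
$[\tau m_0/2,\tau n]$ in steps of at most $\tau/8$. We can thus select
$j_1,\dots,j_n$ such that the numbers $\zeta_m=\lambda(j_m)/\tau$ satisfy the
assumptions of Lemma~\ref{le:interp}. We write $\lambda_m=\lambda(j_m)$.

\emph{Step 2: the initial vector.} Let $f_l$ be the functional that extracts the
profile of mode $j_l$ and applies a left eigenvector of $T(j_l)$ for $\lambda_l$. We
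scale it to have norm one with respect to $H^\circ$, so $|f_l(w)|\le\|w\|_H$. Choose
a real profile $e_l$ with $\|e_l\|_{(j_l)}\le1$ on which this eigenvector has
modulus at least $1/2$. Let $w_l=[e_l]=\langle e_l\rangle$ be its packet centred at
$j_l$. Then $\|w_l\|_H\lesssim1$. The central binomial weight is at least
$1/(2M+1)$, so $|f_l(w_l)|\gtrsim1/M$.

Let $w=\sum_lt_lw_l$ with independent $t_l$ uniformly distributed in $[-1,1]$. For
each $l$, the probability that $|f_l(w)|<|f_l(w_l)|/(2n)$ is at most $1/(2n)$. Hence
we can fix the $t_l$ so that
\[
\|w\|_H\lesssim n,\qquad|f_l(w)|\gtrsim1/(nM)\quad(1\le l\le n).
\]

Let $U=(I+T/R)^{-1}$. Lemma~\ref{le:struct} gives
$\|U^i\|_H\lesssim\rho^2\ee^{2bi/R}\le\rho^22^i$. For a fixed packet $w_m$, put
$W_i=(I+T(\cdot)/R)^{-i}e_m$, so that $\|W_i\|_\infty\le2^i$. By
Lemma~\ref{le:packet}(ii),
\[
U\langle W_i\rangle=\langle W_{i+1}\rangle-Ug_i,\qquad
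\|g_i\|_H\lesssim\rho\,2^i4^{-M}.
\]
Telescoping yields $\|U^iw_m-\langle W_i\rangle\|_H\lesssim\rho^34^{n-M}$ for
$i\le n$. Moreover, $f_l([W_i])=(1+\lambda_l/R)^{-i}f_l(w_m)$.
Using~\eqref{eq:taylor} and summing over $m$, we obtain
\begin{equation}\label{eq:transfer}
\big|f_l(U^iw)-(1+\lambda_l/R)^{-i}f_l(w)\big|\lesssim n\rho^34^{n-M}
\qquad(0\le i\le n).
\end{equation}

\emph{Step 3: the residual.} Let $p$ be real with $\deg p\le n$ and $p(0)=1$. Let
$P=\max_l\ee^{-l^2/(2n)}|p(\lambda_l)|$, and let $l$ attain the maximum. We write
\[
(1+\lambda/R)^{-n}p(\lambda)=\sum_{i=0}^np_i\,(1+\lambda/R)^{-i}.
\]
Lemma~\ref{le:interp} gives $P\gtrsim n^{-6}\ee^{-\kappa m_0}$. Together with
Cauchy's estimate on the circle $|1+\lambda/R|=1$, it also gives
$|p_i|\le(\kappa a)^{2n}P$. Since $|\zeta_l|^2\le2l^2+3m_0^2$ and $a\ge2$,
\[
|1+\lambda_l/R|^n\le\exp\Big(\frac{m_0}a+\frac{|\zeta_l|^2}{2a^2n}\Big)
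\le\exp\Big(\kappa m_0+\frac{l^2}{2n}\Big).
\]
With~\eqref{eq:transfer}, it follows that
\[
|f_l(U^np(T)w)|\ge P\Big(\frac{c\,\ee^{-\kappa m_0}}{nM}
-\kappa n^2\rho^3(\kappa a)^{2n}4^{n-M}\Big),
\]
where the constants do not depend on $\vartheta$ or $\kappa_1$. We have $m_0\le n$
and $\rho\le n^2$. For a sufficiently large $\kappa_1$, the second term is therefore
at most half of the first.

Finally, $\|U^n\|_H\lesssim\rho^2\ee^{2m_0}$, because $bn/R\le m_0$. Hence
\[
\|p(T)w\|_H\gtrsim\rho^{-2}n^{-9}\ee^{-\kappa m_0}\|w\|_H .
\]
The vector $w$ does not depend on $p$. Since $n\le\rho$ and $m_0\lesssim n^2/\rho$,
the theorem follows.
\qed
\end{proof}

Let $n_\varepsilon$ be the smallest $n$ with $\Gamma_n\le\varepsilon$.

\begin{corollary}\label{co:count}
Assume~\eqref{eq:coerc}, and let $0<\varepsilon\le1/2$ and
$L=\log(k^{-1/2}/\varepsilon)$. For $\Pd$, $\Pt$ and $\Pc$, exact or inexact
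with~\eqref{eq:equiv}, and for all $h$,
\[
n_\varepsilon\lesssim k^{-1/4}\sqrt L+L .
\]
If the preconditioner is exact, $h\le\sqrt k$ and $\varepsilon\ge\exp(-k^{-1/2})$,
then
\[
\frac{\log(1/\varepsilon)}{L}\,k^{-1/4}\sqrt L\lesssim n_\varepsilon
\lesssim k^{-1/4}\sqrt L .
\]
If in addition $\varepsilon\le k$, then
$n_\varepsilon\asymp k^{-1/4}\sqrt{\log(1/\varepsilon)}$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:gmres}, because $L\le2\rho$ in the
second case. Restarting shows that $\Gamma_{sn}\le\Gamma_n^s$. For
$s=\lceil\kappa_2L/\log(1/\varepsilon)\rceil$ we get
$\Gamma_{sn_\varepsilon}\le\ee^{-\kappa_2L}$. If $\kappa_2$ is a large constant,
Theorem~\ref{th:glower} forces $sn_\varepsilon>c\rho$ or
$(sn_\varepsilon)^2\gtrsim\rho L$. In both cases
$sn_\varepsilon\gtrsim\sqrt{\rho L}$. Finally, $L\asymp\log(1/\varepsilon)$ for
$\varepsilon\le k$.
\qed
\end{proof}

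\section{Comparison with published numerical results}\label{sec:num}

We have not carried out new simulations. Table~\ref{tab:it} reproduces iteration
counts from the robustness study in~\cite{SR}. Between $k=10^{-4}$ and $k=10^{-5}$
they grow by the factors $1.74$, $1.81$ and $1.75$. For comparison,
$10^{1/4}\approx1.78$ and $10^{1/2}\approx3.16$.

\begin{table}[ht]
\caption{GMRES iterations reported in~\cite{SR} for $\ABJS$ with inexact
preconditioners, $h=1/64$, $\mu=10^{-3}$ and $\alpha=1$}\label{tab:it}
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$k$&$10^{-2}$&$10^{-3}$&$10^{-4}$&$10^{-5}$&$10^{-8}$\\
\hline\hline
block diagonal&37&53&84&146&155\\
block triangular&23&38&67&121&140\\
constraint&19&32&60&105&116\\
\hline
\end{tabular}
\end{table}

This agreement is only an illustration. The experiments use inexact
preconditioners, the Euclidean norm and a particular right-hand side, and
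$h>\sqrt k$ in the last three columns. Theorem~\ref{th:glower} therefore does not
apply to them. For $k=10^{-8}$ the grid is much coarser than $\sqrt k$, and the
counts level off.

\section{Conclusions}\label{sec:concl}

In this paper, we quantified the eigenvalue clustering described in~\cite{SR} for
rectangular domains and uniform grids. For the exact preconditioners, the number of
outliers is bounded independently of the grid width for every slip coefficient. For
the Beavers--Joseph--Saffman condition, we found its precise order on fine grids in
the block diagonal and block triangular cases.

Under the coercivity assumption~\eqref{eq:coerc} and for a fixed tolerance, GMRES in
the dual energy norm needs $O(k^{-1/4})$ steps up to a logarithmic factor. For the
exact preconditioners and $h\le\sqrt k$, this exponent cannot be improved. The
bounds match up to constants for the tolerances specified in
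Corollary~\ref{co:count}.

Several questions remain open. We have not shown that Theorem~\ref{th:upper} is
sharp for $\gamma>0$ or for the constraint preconditioner. We have not computed the
threshold $\gamma_0$, and without~\eqref{eq:coerc} our only upper bound for GMRES is
Theorem~\ref{th:super}. Lower bounds for specific multigrid variants, as well as
curved interfaces and three-dimensional problems, require further work.

\end{document}
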